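# Distributed Adaptive Optimization on Directed Graphs With One Leader and Convergent Messages of Dimension 3n/2 + O(1)

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies how many real signals each agent must broadcast to minimize a sum of local costs on $\mathbb R^n$ in continuous time. The initial state is arbitrary, the states must stay bounded, and the signals must converge. The adaptive algorithm of Li, Ding, Sun and Li broadcasts $2n$ signals. If the agents may use different rules and the limit messages can be chosen locally continuous in the data, the worst-case minimum is shown to be $\lfloor 3n/2\rfloor+1$ or $\lfloor 3n/2\rfloor+2$. The lower bound holds for nonlinear algorithms, already for quadratic costs on a known, sufficiently long directed ring of even length. The upper bound is attained by a new adaptive algorithm with one designated leader. It converges globally on every strongly connected weight-balanced graph, without knowledge of the graph, when the sum is strongly convex and the possibly nonconvex local costs have locally Lipschitz gradients. On unbalanced graphs, each agent needs its entry of the left null vector of the Laplacian matrix.**

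***Index Terms*—Adaptive control, directed graphs, distributed optimization, lower bounds, message dimension.**

## I. Introduction

Many estimation, dispatch and regression tasks ask a network of agents to minimize a sum of private costs on $\mathbb R^n$. In a continuous-time algorithm, each transmitted coordinate occupies a channel for as long as the algorithm runs. The number of such coordinates is therefore a basic measure of its communication cost.

The algorithms in [2], [3] transmit an estimate of the minimizer and an internal vector of the same size, that is, $2n$ signals. Li, Ding, Sun and Li [1] add adaptive gains to this structure in order to treat unknown directed graphs, nonconvex local costs and locally Lipschitz gradients from arbitrary initial states. Their algorithm also transmits $2n$ signals, and its extension in [4] transmits further variables. Known algorithms with fewer signals give something up. The algorithm in [5] transmits $n$ signals, but its internal states must initially sum to zero. The discrete-time algorithms in [6] transmit $n$ signals from any initial state, but their messages grow linearly in time. One scalar suffices in [7]–[9], where the agents share a clock or a random seed and project onto a direction that keeps changing.

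This leaves two questions: 1) whether fewer than $2n$ signals are compatible with arbitrary initial states, bounded states and convergent messages; and 2) if so, how few.

This note answers both, to within one signal. Under a mild continuity condition on the limit messages, at least $\lfloor3n/2\rfloor+1$ signals are necessary on long directed rings. With one designated leader, $\lfloor3n/2\rfloor+2$ signals suffice for all the costs and graphs considered in [1]. Thus, for large $n$, one quarter of the communication in [1] can be removed, and no more. To our knowledge, neither bound was known.

The lower bound builds on the cut-and-paste method for message spaces in economics [10]. The saving rests on an idea of Alon, Efremenko and Sudakov [11], who use Behrend's construction [12] to test equality of bit strings with about half a string per edge. Here the test must work through aggregated relative measurements on an unknown graph, and the agents must also find the point being tested. For this we use a probing signal, related to the persistent excitation in [7] but with vanishing amplitude, and restarts scheduled by a monotone gain, in the spirit of [13].

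Section II collects preliminaries and Section III defines the problem. Section IV proves the lower bound, and Section V presents the algorithm. Section VI gives examples and Section VII concludes. Two estimates are proved in the Appendix.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. Put $[s]_+=\max\{s,0\}$ and $\operatorname{sat}x=x/\max\{1,\|x\|\}$. A matrix indexed by agents acts blockwise on stacked vectors. Derivatives of locally Lipschitz functions of time are understood almost everywhere. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the graph, the costs and the solution considered, but not on time.

### B. Graph Theory

There are $N\ge2$ agents. The weight $a_{ij}$ is positive if agent $i$ listens to agent $j\ne i$, and zero otherwise. The Laplacian matrix is defined by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The graph is weight-balanced if $\mathbf 1^{\mathrm T}\mathcal L=0$. In the directed ring $\mathcal C_N$, which is weight-balanced, $(\mathcal Ly)_i=y_i-y_{i-1}$ with indices modulo $N$.

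*Lemma 1 ([14]):* For a strongly connected graph, $r^{\mathrm T}\mathcal L=0$ for some vector $r$ with positive entries. All eigenvalues of the matrix $G$, obtained by deleting the first row and column of $\mathcal L$, have positive real parts.

Let $P>0$ solve $PG+G^{\mathrm T}P=I$, and put $\|\eta\|_P^2=\eta^{\mathrm T}P\eta$. There is $\lambda>0$ such that every locally Lipschitz $\eta(t)$ satisfies

$$\tfrac{d}{dt}\|\eta\|_P\le-\lambda\|\eta\|_P+C\|\dot\eta+G\eta\|.\tag{1}$$

In particular, $\|e^{-Gt}\|\le Ce^{-\lambda t}$.

### C. Dimension Theory

*Lemma 2 ([15]):* The covering dimension of nonempty compact metric spaces has the following properties.

1) If a continuous map from a $k$-dimensional cube into $S$ sends each pair of opposite faces to disjoint sets, then $\dim S\ge k$.
2) $\dim(S\times S')\le\dim S+\dim S'$.
3) If $S\subset\mathbb R^k$, then $\dim S\le k$, with equality only if $S$ has an interior point.

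Property 1) is Lebesgue's covering theorem, applied to the preimage of a sufficiently fine cover of $S$.

## III. Problem Statement

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and all agents seek the minimizer $x^\star$ of $f=\sum_if_i$. The assumptions are those of [1].

*Assumption 1:* Each $f_i$ has a locally Lipschitz gradient, and $f$ is strongly convex.

*Assumption 2:* The graph is strongly connected.

An *algorithm of message dimension $m$* is a system

$$\dot z_i=F_i(z_i,u_i),\qquad y_i=Y_i(z_i)\in\mathbb R^m,\qquad x_i=X_i(z_i)\in\mathbb R^n,\qquad u_i=(\mathcal Ly)_i.\tag{2}$$

Here $y_i$ is the message and $x_i$ the estimate. The state $z_i$ evolves in a closed subset $Z_i$ of a Euclidean space of any dimension. The maps $F_i,Y_i,X_i$ are locally Lipschitz. They may depend on $f_i$ in any way, but not on the other costs.

*Definition 1:* The algorithm *solves* the problem if, from every initial state in $\prod_iZ_i$, the solution exists and is bounded on $[0,\infty)$, every $y_i(t)$ converges, and every $x_i(t)$ converges to $x^\star$.

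The lower bound uses only the costs

$$f_i(x)=\tfrac12\|x-d_i\|^2,\qquad d=(d_1,\dots,d_N)\in\mathbb R^{Nn},\tag{3}$$

for which $x^\star$ is the mean $\bar d$.

*Definition 2:* The algorithm is *regular* if there are a nonempty open set $U\subset\mathbb R^{Nn}$ and a continuous map $y^\infty:U\to\mathbb R^{Nm}$ such that, for each $d\in U$, the messages of some solution with costs (3) converge to $y^\infty(d)$.

Regularity excludes devices such as interleaving the digits of several numbers, and corresponds to the local threadedness condition in [10]. The algorithm of [1] has the form (2) with $m=2n$. It is regular, since its equilibrium messages can be chosen linear in $d$.

## IV. Lower Bound on Weight-Balanced Directed Graphs

In this section the graph is $\mathcal C_N$, and the algorithm may be designed for this particular graph. Agent $i$ can recover $y_{i-1}$ from $y_i$ and $u_i$, so the use of relative information is no restriction here.

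Call $(d_i,y^-,y,x)$ a *record* of agent $i$ if this agent, with datum $d_i$ and constant input $y-y^-$, has a solution on $[0,\infty)$ with constant message $y$ and constant estimate $x$.

*Lemma 3:* Let a regular algorithm solve the problem on $\mathcal C_N$ for all costs (3), and put $\pi_i=(y^\infty_{i-1},y^\infty_i):U\to\mathbb R^{2m}$.

1) For $d\in U$, the tuple $(d_i,\pi_i(d),\bar d)$ is a record of agent $i$.
2) If $(d_i,y_{i-1},y_i,x_i)$ is a record of agent $i$ for every $i$, where $y_0=y_N$, then $x_i=\bar d$ for every $i$.
3) If $\pi_i(d)=\pi_i(d')$, then $\bar d=\bar d'$ and $d_i=d_i'$. In particular, $y^\infty$ is injective.

*Proof:* Take a solution whose messages tend to $y^\infty(d)$. Its $\omega$-limit set is nonempty and forward invariant, and on this set $Y_i=y_i^\infty(d)$ and $X_i=\bar d$. Any solution inside it gives 1).

In 2), the $N$ individual solutions together form a solution of (2). Its estimates are constant and converge to $\bar d$, so they equal $\bar d$.

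For 3), take the records belonging to $d$ and replace that of agent $i$ by its record for $d'$. By 2), both $\bar d$ and $\bar d'$ equal $\bar d+(d_i'-d_i)/N$. ■

*Theorem 1:* Let $N>6n$ be even. Every regular algorithm that solves the problem on $\mathcal C_N$ for all costs (3) has

$$m\ge\lfloor3n/2\rfloor+1.$$

*Proof:* Suppose that $2m\le3n$. We show that most agents then accept an open set of message pairs, which permits a steady state without consensus. Put $S_i=\pi_i(U)$, and define the open sets $O_i=\pi_i^{-1}(\operatorname{int}S_i)$.

*Step 1: Every nonempty open $V\subset U$ meets all but at most $2n$ of the sets $O_i$.* Write $d=\mathbf 1\otimes\zeta+\omega$, where $\zeta\in\mathbb R^n$ and $\sum_i\omega_i=0$. Choose a cube $Q_1\subset\mathbb R^n$ with center $\zeta^0$ and an $(N-1)n$-dimensional cube $Q_2$ of vectors $\omega$ such that $Q=\mathbf 1\otimes Q_1+Q_2\subset V$. Let $I$ be the set of even indices or the set of odd indices, and consider

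$$\Phi:Q_1^{\,I}\times Q_2\to\prod_{i\in I}\pi_i(Q),\qquad\Phi\big((\zeta_i)_{i\in I},\omega\big)=\big(\pi_i(\mathbf 1\otimes\zeta_i+\omega)\big)_{i\in I}.$$

By Lemma 3, the value of $\Phi$ determines each $\zeta_i$. Hence opposite faces in a $\zeta_i$-direction have disjoint images.

When all $\zeta_i=\zeta^0$, the map $\Phi$ lists every component of $y^\infty(\mathbf 1\otimes\zeta^0+\omega)$, and so it is injective in $\omega$. It then sends opposite faces of $Q_2$ to disjoint compact sets. By uniform continuity, we may shrink $Q_1$ so that these images remain disjoint when the $\zeta_i$ range over $Q_1$.

Let $k$ be the number of $i\in I$ for which $\pi_i(Q)$ has empty interior. Lemma 2 gives

$$\frac{Nn}2+(N-1)n\le\sum_{i\in I}\dim\pi_i(Q)\le Nm-k\le\frac{3Nn}2-k.$$

Thus $k\le n$. For every other $i\in I$, the set $Q$ meets $O_i$. Using both choices of $I$ proves the claim.

*Step 2: Three consecutive sets $O_i$ have a common point.* Choose $d\in U$ lying in as many sets $O_i$ as possible, and let $V$ be the intersection of $U$ with these sets. By maximality, $V$ meets no other $O_j$. By Step 1, $d$ lies outside at most $2n$ of the sets. Each such index belongs to three of the $N>6n$ consecutive triples. Hence $d\in O_{i-1}\cap O_i\cap O_{i+1}$ for some $i$.

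*Step 3: Contradiction.* Take $d'\in U$ with $\bar d'\ne\bar d$, so close to $d$ that

$$\big(y^\infty_{i-2}(d),y^\infty_{i-1}(d')\big)\in S_{i-1},\qquad\big(y^\infty_i(d'),y^\infty_{i+1}(d)\big)\in S_{i+1}.$$

Agents $i-1$ and $i+1$ have records with these message pairs. Give agent $i$ its record for $d'$, and give all remaining agents their records for $d$. The messages match around the ring, so Lemma 3 forces all estimates to be equal. But agent $i$ outputs $\bar d'$ and agent $i+2$ outputs $\bar d$. ■

*Remark 1:* Some difference between the agents is needed to go below $2n$. Suppose that all agents use one rule, depending only on their own cost. Suppose that this rule solves the problem for the costs (3) on $\mathcal C_N$ and $\mathcal C_{2N}$, where $N>n$, and is regular on $\mathcal C_N$. If $y_i^\infty(d)=y_i^\infty(d')$, cut the two rings of records after agent $i$ and join them into one ring of length $2N$. This gives $\bar d=\bar d'$. The cube argument of Step 1 then applies to the $N$ single messages in place of the $N/2$ pairs. It yields $Nm\ge Nn+(N-1)n$, and hence $m\ge2n$.

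## V. Distributed Adaptive Algorithm on Directed Graphs

In this section, agent 1 is the leader and all other agents, the followers, use one common rule. Put $g_i=\nabla f_i/r_i$, where $r=\mathbf 1$ on a weight-balanced graph.

Let $\ell=\lfloor n/2\rfloor$, and split $x_i=(\xi_i,b_i)\in\mathbb R^{n-\ell}\times\mathbb R^\ell$. Define

$$\beta(b)=(b,\|b\|^2)\in\mathbb R^{\ell+1}.$$

Let $\Pi:\mathbb R^{\ell+1}\to\mathbb R^\ell$ delete the last entry. Let $J:\mathbb R^{n-\ell}\to\mathbb R^{\ell+1}$ be the identity for odd $n$ and append a zero for even $n$. The message is

$$y_i=(\theta_i,p_i,v_i)\in\mathbb R\times\mathbb R^{\ell+1}\times\mathbb R^n,$$

of dimension $\lfloor3n/2\rfloor+2$. Its relative measurement is written $u_i=(u_i^\theta,u_i^p,u_i^v)$.

Each follower runs

$$\begin{aligned}\dot\theta_i&=1-u_i^\theta,\qquad\dot p_i=\beta(b_i)-u_i^p,\qquad\dot v_i=g_i(x_i)-u_i^v,\\ \dot b_i&=(1-u_i^\theta)(u_i^\theta b_i-\Pi u_i^p),\qquad\xi_i=J^{\mathrm T}\big(p_i-\theta_i\beta(b_i)\big).\end{aligned}\tag{4}$$

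The leader has states $x_1\in\mathbb R^n$, $\rho\in[0,1]$, $K\ge1$, $\alpha\ge1$ and a phase $\varphi$ on the unit circle. With $\psi(\varphi)=e^{\cos\varphi}$, it broadcasts

$$\theta_1=\rho\psi(\varphi),\qquad p_1=J\xi_1+\theta_1\beta(b_1),\qquad v_1=0.\tag{5}$$

It computes

$$\hat g=g_1(x_1)-u_1^v,\qquad\chi=u_1^p-u_1^\theta\beta(b_1),\qquad\sigma=\min\{1,\|\hat g\|+\|\chi\|\},$$

and runs

$$\begin{aligned}\dot x_1&=-\rho^3\big(\operatorname{sat}\hat g+4\sigma[\sin\ln K]_+\operatorname{sat}x_1\big),\\ \dot K&=\rho^3\sigma,\qquad\dot\alpha=[\|\hat g\|+K-\alpha]_+,\qquad\dot\rho=\sigma/\alpha-\rho^2,\qquad\dot\varphi=1.\end{aligned}\tag{6}$$

The stated ranges are invariant, and (4)–(6) has the form (2).

The signal $\hat g$ estimates $\nabla f(x_1)/r_1$, and $\chi$ tests consensus. While either is nonzero, the leader excites a probe $\theta_1$, from which the followers learn $b_1$. The second term of $\dot x_1$ returns the leader to the unit ball at increasingly rare intervals.

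A subscript $F$ denotes the stack over the followers, and $g_F(x)$ is the stack of the $g_i(x)$ at a common point $x$. Then $(\mathcal Ly)_F=G(y_F-\mathbf 1\otimes y_1)$. With $a=(a_{12},\dots,a_{1N})^{\mathrm T}$, the identity $r^{\mathrm T}\mathcal L=0$ gives $r_F^{\mathrm T}G=r_1a^{\mathrm T}$. Therefore

$$\hat g=\frac{\nabla f(x_1)}{r_1}+a^{\mathrm T}\tilde v,\qquad\tilde v=v_F-G^{-1}g_F(x_1).\tag{7}$$

Define $e_i=b_i-b_1$ and $\delta_i=p_i-J\xi_1-\theta_i\beta(b_1)$. Then $\delta_1=0$, and

$$(\mathcal L\delta)_i=u_i^p-u_i^\theta\beta(b_1),\qquad\xi_i-\xi_1=J^{\mathrm T}\big(\delta_i-\theta_i(\beta(b_i)-\beta(b_1))\big).\tag{8}$$

In particular, $\chi=(\mathcal L\delta)_1$. We first show that the algorithm can come to rest only at the minimizer.

*Lemma 4:* Under Assumptions 1 and 2, suppose that along a solution $K$ is bounded, $\rho\to0$, and $x_1$ and all $b_i$ converge. Then all states except $\varphi$ converge, and $x_i\to x^\star=(\xi^\star,b^\star)$ for every $i$. The limit messages are

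$$\theta=(0,G^{-1}\mathbf 1),\qquad p_i=J\xi^\star+\theta_i\beta(b^\star),\qquad v=(0,G^{-1}g_F(x^\star)).\tag{9}$$

*Proof:* The vectors $\theta_F$ and $p_F$ obey stable linear systems with convergent inputs, so they converge to the corresponding equilibria. Hence the $x_i$ converge, and then so does $v_F$. Thus $\hat g$, $\chi$ and $\sigma$ converge. The nondecreasing gain $\alpha$ is bounded because $\|\hat g\|+K$ is bounded. Now $\dot\rho$ converges to the limit of $\sigma/\alpha$, which must be zero since $\rho$ is bounded. So $\hat g\to0$ and $\chi\to0$.

In the limit, each follower has $u_i^\theta=1$ and $u_i^p=\beta(b_i)$. By (8), $(\mathcal L\delta)_i=\beta(b_i)-\beta(b_1)$. This also holds for $i=1$, because $\chi=0$. Multiplying by $r^{\mathrm T}$ gives

$$\sum_ir_ie_i=0,\qquad\sum_ir_i\big(\|e_i\|^2+2b_1^{\mathrm T}e_i\big)=0.$$

Hence all $e_i=0$. Then $G\delta_F=0$, so $\delta=0$, and (8) gives $x_i=x_1$. It follows that $\tilde v=0$, and (7) gives $\nabla f(x_1)=0$. The formulas (9) follow. ■

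Put $h=\dot\theta_F$ and $\nu=\|\dot x_1\|$. Since $\|\operatorname{sat}\hat g\|\le\sigma$,

$$\nu\le5\dot K\le5\rho^3.\tag{10}$$

The next two lemmas hold under Assumptions 1 and 2 and are proved in the Appendix. The first states that the probe reaches every follower.

*Lemma 5:* Every solution exists on $[0,\infty)$, and $\rho\to0$. There are $t_0$ and $\kappa_0>0$ such that, for all $t\ge s\ge t_0$ and $i\ge2$,

$$\|h(t)\|\le C\big(\rho(t)+e^{-\lambda t}\big),\qquad\int_s^th_i^2\ge\kappa_0\int_s^t\rho^2-C.\tag{11}$$

The followers thus learn at a rate of order $\rho^2$, while the leader moves at a speed of order at most $\rho^3$.

*Lemma 6:* For $t_0$ large enough and some $\kappa\in(0,1]$, the solution of

$$\dot D=-\kappa\rho^2D+\nu,\qquad D(t_0)=1,$$

has the following properties on $[t_0,\infty)$.

1) $D$ is bounded, $D(t)\ge e^{-\lambda(t-t_0)}$, and $D\to0$ if $\int^\infty\rho^2=\infty$.
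2) $\|x_i-x_1\|+\|\chi\|\le C(1+\|x_1\|)D$ for every $i$.
3) For each closed ball $B$ there is $C_B$ such that, whenever $t\ge s\ge t_0$ and $x_1$ stays in $B$ during $[s,t]$,
$$\Big\|\hat g(t)-\frac{\nabla f(x_1(t))}{r_1}-T_s(t)\Big\|\le C_BD(t),\qquad T_s(t)=a^{\mathrm T}e^{-G(t-s)}\tilde v(s).\tag{12}$$
4) If $K$ is bounded, then $x_1$ and all $b_i$ converge.

*Theorem 2:* Let Assumptions 1 and 2 hold, let one agent be the leader, and let agent $i$ know $r_i$ if the graph is unbalanced. Then (4)–(6) is a regular algorithm of message dimension $\lfloor3n/2\rfloor+2$ that solves the problem. All states except the leader's phase converge to finite values.

*Proof:* By Lemmas 4–6, it suffices to prove that $K$ is bounded. Regularity then follows from (9).

Suppose that $K\to\infty$. Then $\alpha\to\infty$, because $\dot\alpha\ge K-\alpha$. Also $\int^\infty\rho^2=\infty$ by (10), so $D\to0$. Put $\tilde x=x_1-x^\star$.

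*Step 1: There are arbitrarily large times $s$ with $\|x_1(s)\|\le1$.* By (6), $\frac d{dt}\|x_1\|\le\dot K$, so $\|x_1\|\le\|x_1(0)\|+K$. When $\sin\ln K\ge1/2$ and $\|x_1\|\ge1$, we have $\frac d{dt}\|x_1\|\le-\dot K$. A complete interval on which $\sin\ln K\ge1/2$ takes $K$ from some $K_0$ to $e^{2\pi/3}K_0>8K_0$. For large $K_0$, the leader must therefore visit the unit ball during that interval.

*Step 2: $x_1$ is bounded.* Let $B$ be the closed ball with center $x^\star$ and radius $\|x^\star\|+3$. Take a time $s$ from Step 1, put $\alpha_s=\alpha(s+1)$, and write $o(1)$ for quantities that vanish as $s\to\infty$.

By (10), $x_1$ moves by $o(1)$ during $[s,s+1]$. Hence (12) gives $\|T_s\|\le\|\hat g\|+C$ on that interval. Since $\dot\alpha\ge\|\hat g\|-\alpha$ and $\alpha$ is nondecreasing, $\int_s^{s+1}\|\hat g\|\le2\alpha_s$.

The functions $\tau\mapsto a^{\mathrm T}e^{-G\tau}v$ form a finite-dimensional space of analytic functions. On this space, $\int_0^1\|\cdot\|\,d\tau$ and $\sup_{\tau\ge0}e^{\lambda\tau}\|\cdot\|$ are norms, and so they are equivalent. Consequently,

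$$\|T_s(t)\|\le C\alpha_se^{-\lambda(t-s)},\qquad t\ge s,$$

with $C$ independent of $s$, however large the gradients met before time $s$ were.

Put $s'=s+1+(2/\lambda)\ln\alpha_s$. From $\rho^3=\rho\sigma/\alpha-\rho\dot\rho$ we obtain

$$\int_{s+1}^{s'}\rho^3\le\frac{2\ln\alpha_s}{\lambda\alpha_s}+\frac{\rho(s+1)^2}2=o(1).$$

Thus $\|\tilde x\|<\|x^\star\|+2$ on $[s,s']$ when $s$ is large.

After $s'$ we have $\|T_s\|\le C/\alpha_s$. By (12), $\hat g=\nabla f(x_1)/r_1+o(1)$, uniformly for as long as $x_1$ stays in $B$. In the shell $\|x^\star\|+2\le\|\tilde x\|\le\|x^\star\|+3$, strong convexity then gives $\tilde x^{\mathrm T}\hat g>0$. Also $\tilde x^{\mathrm T}x_1=\|\tilde x\|^2+\tilde x^{\mathrm T}x^\star>0$ there. By (6), $\|\tilde x\|$ cannot increase in the shell. So, for large $s$, the leader never leaves $B$ after time $s$.

*Step 3: Contradiction.* Apply (12) with $s=t_0$ and a ball containing the whole path of $x_1$. By Lemma 6, $\|T_{t_0}\|\le CD$ and $\|\chi\|\le CD$. Hence $\hat g$ is bounded, and

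$$\|\hat g-\nabla f(x_1)/r_1\|\le CD,\qquad\sigma\le C(\|\tilde x\|+D).$$

When $\sin\ln K\le0$, we have $\dot x_1=-\rho^3\hat g/\max\{1,\|\hat g\|\}$. By strong convexity, there are $c_0,C_0>0$ such that, at these times,

$$\tfrac d{dt}\|\tilde x\|\le\rho^3(-c_0\|\tilde x\|+C_0D),\qquad\dot D\le-\kappa\rho^2D+C_0\rho^3(\|\tilde x\|+D).$$

Let $W=\|\tilde x\|+c_0D/(2C_0)$. Once $\rho$ is small enough, the same times satisfy

$$\dot W\le-\tfrac{c_0}2\rho^3(\|\tilde x\|+D)\le-c\dot K.$$

Since $W$ is bounded and nonnegative, $K$ increases by at most a fixed constant on each late interval where $\sin\ln K\le0$. But a complete interval of this kind takes $K$ from $K_0$ to $e^\pi K_0$, and $K_0$ can be arbitrarily large. Hence $K$ is bounded. ■

*Corollary 1:* Among regular algorithms that solve the problem under Assumption 1 on all strongly connected weight-balanced graphs, with different rules for different agents allowed, the least message dimension is $\lfloor3n/2\rfloor+1$ or $\lfloor3n/2\rfloor+2$.

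*Remark 2:* On weight-balanced graphs, (4)–(6) uses no network size, connectivity bound, Lipschitz constant or convexity constant. Each agent evaluates only its own gradient at its own estimate. On unbalanced graphs it uses $r_i$, as does [1].

*Remark 3:* The convergence proof in [1] takes Lipschitz constants on a set determined by the initial error, without showing that this set is invariant. No convergence result of [1] is used here. Boundedness comes from Steps 1 and 2, which need no restriction on the growth of the gradients.

*Remark 4:* No convergence rate is claimed. The probe fades as the errors vanish, so the saving concerns the number of channels and not the running time. The phase $\varphi$ keeps rotating, but its effect on every message tends to zero.

## VI. Examples

### A. Example 1

On $\mathcal C_N$, the limit messages (9) are

$$\theta_i=i-1,\qquad p_i=J\xi^\star+(i-1)\beta(b^\star),\qquad v_i=\sum_{j=2}^i\nabla f_j(x^\star).$$

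The $p_i$ form an arithmetic progression. Its first term carries one half of the minimizer, and its common difference carries the other half.

The quadratic entry of $\beta$ is what detects disagreement. Take $N=3$ and $n=2$, freeze $b_2=b_1+1$ and $b_3=b_1-1$, and let $\theta_F,p_F$ reach equilibrium. The errors cancel in the linear entry of the test, but $\chi=(0,-2)$, so the leader resumes probing.

### B. Example 2

The table compares the message dimensions. For $n\le2$, the value $2n$ cannot be lowered. For every $n\ge5$, Theorem 2 lowers it.

| $n$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Algorithm of [1] | 2 | 4 | 10 | 20 | 200 |
| Theorem 2 (sufficient) | 3 | 5 | 9 | 17 | 152 |
| Theorem 1 (necessary) | 2 | 4 | 8 | 16 | 151 |

## VII. Conclusion

This note has determined, to within one, the worst-case message dimension of regular continuous-time optimization algorithms with arbitrary initial states, bounded states and convergent messages. With one leader, the dimension is $3n/2+O(1)$. It is the same, to within one, for quadratic costs on a known long ring and for nonconvex local costs with a strongly convex sum on an unknown weight-balanced graph. The remaining gap of one signal and the best convergence rate below $2n$ signals are left open.

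## Appendix

### A. Proof of Lemma 5

By (10), $x_1$ and $K$ grow at most linearly. The vector $\theta_F$ obeys a stable linear system with bounded input, so $\theta$ and $h$ are bounded. The pair $(\Pi p_F,b_F)$ then obeys a linear system with bounded coefficients and an input of at most linear growth. Successively, $p_F$, the $x_i$, $v_F$ and $\alpha$ are bounded on bounded time intervals. Hence the solution is global.

If $K\to\infty$, then $\alpha\to\infty$, and $\dot\rho\le1/\alpha-\rho^2$ gives $\rho\to0$. If $K$ is bounded, then $\rho^5=\dot K/\alpha-\rho^3\dot\rho$ is integrable. Since $|\dot\rho|\le1$, again $\rho\to0$.

Let $\Theta(\varphi)$ be the periodic solution of $\Theta'=-G(\Theta-\mathbf 1\psi)$. Its $k$th Fourier coefficient is $(\mathrm jkI+G)^{-1}G\mathbf 1$ times that of $\psi$, where $\mathrm j^2=-1$. Each entry of $(zI+G)^{-1}G\mathbf 1$ is a rational function equal to $1$ at $z=0$, so it has finitely many zeros. Since $\psi$ is not a trigonometric polynomial, no entry $\Theta_i$ is constant. The mean $\kappa_i$ of $(\Theta_i')^2$ is therefore positive.

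Put $\vartheta=\theta_F-G^{-1}\mathbf 1-\rho\Theta(\varphi)$. Direct substitution gives

$$h=-G\vartheta+\rho\Theta'(\varphi),\qquad\dot\vartheta=-G\vartheta-\dot\rho\,\Theta(\varphi).\tag{13}$$

Choose $t_0$ so that $\rho\le\lambda/2$ afterwards. Since $\dot\rho\ge-\rho^2$, we have $\rho(s)\le e^{\lambda(t-s)/2}\rho(t)$ for $t\ge s\ge t_0$. The vector $\theta_F-G^{-1}\mathbf 1$ obeys the system with matrix $-G$ and input $G\mathbf 1\rho\psi$. Variation of constants thus gives $\|\vartheta\|\le C(\rho+e^{-\lambda t})$. With (13), this proves the first bound in (11). It also gives

$$\tfrac d{dt}\|\vartheta\|_P^2\le-\|\vartheta\|^2+C\rho|\dot\rho|+Ce^{-\lambda t}.$$

From $|\dot\rho|\le\dot\rho+2\rho^2$ we get $\int_s^t\rho|\dot\rho|\le\frac12+2\int_s^t\rho^3$. Hence

$$\int_s^t\|\vartheta\|^2\le C+C\int_s^t\rho^3.$$

The function $(\Theta_i')^2-\kappa_i$ has a bounded antiderivative, so integration by parts yields

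$$\Big|\int_s^t\rho^2\big(\Theta_i'(\varphi)^2-\kappa_i\big)\Big|\le C+C\int_s^t\rho^3.$$

Finally, (13) gives $h_i^2\ge\frac12\rho^2\Theta_i'(\varphi)^2-\|G\vartheta\|^2$. Therefore

$$\int_s^th_i^2\ge\int_s^t\big(\tfrac12\kappa_i-C\rho\big)\rho^2-C.$$

Since $\rho\to0$, increasing $t_0$ proves the second bound with $\kappa_0=\frac14\min_{i\ge2}\kappa_i$. ■

### B. Proof of Lemma 6

Here $e$ and $\delta$ denote stacks over the followers. Take $t_0$ so large that $6\rho^2\le\lambda/2$ afterwards. By (4) and (8),

$$\dot\delta_i=-(G\delta)_i+\beta(b_i)-\beta(b_1)-J\dot\xi_1-\theta_i\tfrac d{dt}\beta(b_1).\tag{14}$$

Put $w=e-G\Pi\delta$. Since $\Pi\beta(b)=b$ and $\theta$ is bounded,

$$\dot b_i=h_i(w_i-h_ie_i),\qquad\|\dot w+Gw\|\le\|\dot b_F\|+C\nu.\tag{15}$$

*Bound on $e$.* Define

$$\Omega_i(t)=\sup_{t'\ge t}\int_t^{t'}(\kappa_0\rho^2-h_i^2).$$

By (11), $0\le\Omega_i\le C$. This function is Lipschitz because the integrand is bounded. The inequality $\Omega_i(t)\ge\int_t^{t'}(\kappa_0\rho^2-h_i^2)+\Omega_i(t')$ for $t'\ge t$ gives $\dot\Omega_i\le h_i^2-\kappa_0\rho^2$.

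Let $V_1=\sum_{i\ge2}\exp(\Omega_i)\|e_i\|^2$ and $E^2=\sum_{i\ge2}h_i^2\|e_i\|^2$. By (15) and Young's inequality, there is $C_1$ such that

$$\dot V_1\le-\tfrac12E^2-\kappa_0\rho^2\|e\|^2+C_1\|w\|^2+C\nu\|e\|,$$

$$\tfrac d{dt}\|w\|_P^2\le-\|w\|^2+C\|w\|\big(\|h\|(\|w\|+E)+\nu\big).$$

Put $V=V_1+(C_1+2)\|w\|_P^2$. Since $h\to0$, after increasing $t_0$ we have

$$\dot V\le-\kappa_0\rho^2\|e\|^2-\|w\|^2+C\nu\sqrt V.\tag{16}$$

As $\rho\le1$, it follows that $\frac d{dt}\sqrt V\le-\kappa\rho^2\sqrt V+C\nu$ for some $\kappa\in(0,1]$. Use this $\kappa$ to define $D$. Comparison gives $\|e\|\le\sqrt V\le CD$.

*Property 1).* This follows from $\rho\to0$ and

$$-\tfrac\lambda2D\le\dot D\le\rho^2(5\rho-\kappa D).$$

*A comparison principle.* Suppose that $H>0$ and $q\ge0$ satisfy $\dot H\ge-\frac\lambda2H+q$, and that $\|\dot\eta+G\eta\|\le C(H+q)$ on an interval starting at $s$. By (1), every sufficiently large $C'$ satisfies

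$$\tfrac d{dt}(\|\eta\|_P-C'H)\le-\lambda(\|\eta\|_P-C'H).$$

Hence $\|\eta\|_P\le C'H$ on the interval, with $C'$ depending only on $G$, $C$ and $\|\eta(s)\|/H(s)$.

*Property 2).* Take $H=(1+\|x_1\|)D$ and $q=(1+\|x_1\|)\nu$. Then $\dot H\ge-(\nu+\kappa\rho^2)H+q\ge-\frac\lambda2H+q$. Since $e$ is bounded,

$$\|\beta(b_i)-\beta(b_1)\|\le CH,\qquad\big\|\tfrac d{dt}\beta(b_1)\big\|\le Cq.$$

The comparison principle applied to (14) gives $\|\delta\|\le CH$. Now use (8) and $\chi=-a^{\mathrm T}\delta$.

*Property 3).* Let $\eta(t)=\tilde v(t)-e^{-G(t-s)}\tilde v(s)$. Then $\eta(s)=0$, and

$$\dot\eta+G\eta=\big(g_i(x_i)-g_i(x_1)\big)_{i\ge2}-G^{-1}\tfrac d{dt}g_F(x_1).$$

While $x_1\in B$, properties 1) and 2) keep all $x_i$ in a compact set independent of $s$. The gradients are Lipschitz on this set, so $\|\dot\eta+G\eta\|\le C(D+\nu)$ with $C$ independent of $s$. The comparison principle with $H=D$ and $q=\nu$, together with (7), gives (12).

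*Property 4).* If $K$ is bounded, then $\nu$ is integrable by (10), so $x_1$ converges. If $\int^\infty\rho^2=\infty$, then $e\to0$, and every $b_i$ converges. Otherwise $h$ is square integrable by (11). Since $V$ is bounded, integrating (16) shows that $w$ is square integrable. By (15), each $\dot b_i$ is then integrable, so $b_i$ converges in this case too. ■
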